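\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Res}{\mathcal R}
\newcommand{\err}{\operatorname{err}}

\title{A Short Proof of Universal Approximation\\ for the Inertial Manifold Neural Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this paper, we give a short, self-contained proof of the universal approximation theorem of Xie and Rowley for the Inertial Manifold Neural Operator (IMNO). The original argument rests on the universality of Fourier neural operators, the Dugundji extension theorem, a layer-by-layer emulation, and a system of error budgets. Ours uses none of these, and the only approximation theorem it quotes is that of Stone and Weierstrass. One Fourier layer can approximate products of its pre-activations, and these products already span a dense set of operators. The four components of an exact model can then be replaced by networks one at a time, starting from the output. The proof covers every Sobolev order $s\ge0$ and keeps the latent dimension independent of the accuracy.

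\section{Introduction}
Dissipative partial differential equations evolve in infinite-dimensional spaces, but their long-time behavior often involves only finitely many degrees of freedom. Inertial manifold theory makes this precise by providing a finite-dimensional invariant manifold that attracts every solution exponentially \cite{FST}. When the manifold is flow-normally hyperbolic, each solution is the sum of a trajectory on the manifold and a decaying residual \cite{Robinson}.

Neural operators, such as the Fourier Neural Operator (FNO) \cite{FNO}, approximate solution operators from data. Xie and Rowley \cite{XR} built the above splitting into a new architecture, the Inertial Manifold Neural Operator (IMNO). Their main theorem says that IMNO can approximate both parts of the next state, uniformly on compact sets. Their proof, the only one we know of, uses six lemmas. It imports the universality theorem for FNOs of Kovachki, Lanthaler and Mishra \cite{KLM} and reproduces the resulting FNO, layer by layer, inside the residual operator. It also extends the target maps by Dugundji's theorem and tracks the errors through moduli of continuity.

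Universality theorems for operators go back to Chen and Chen \cite{CC}, and some shallow versions are known. Lanthaler, Li and Stuart \cite{LLS} use one hidden layer between nonlinear lifting and projection networks; their Sobolev theorem concerns integer orders and uniformly bounded inputs. Closest to our construction, Choi, Han and Lim \cite[Lemma~4.4]{CHL} approximate certain DeepONets on the circle by one Fourier layer, whose bias may be any continuous function of position. For discrete convolutional networks, see \cite{PV}. The residual operator of IMNO has spatially constant biases, and its error is measured in $H^s$ for arbitrary $s\ge 0$.

We prove the theorem of Xie and Rowley directly from two observations. First, a spectral convolution applied to $(v(x),x)$ can output both $\hat v(k)e^{ik\cdot x}$ and $e^{\pm ix_j}$. Products of these functions give all Fourier coefficients of $v$ and all Fourier modes in $x$, so a single layer is universal. Second, if the components of an exact model are approximated from the output back to the input, then no exact map is ever evaluated at a perturbed point. Nothing has to be extended, and no errors have to be apportioned.

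The other ingredients are not new. The exact latent model and the dynamical facts behind it come from \cite{XR}. Obtaining products by mollifying and differentiating the activation is the method of Leshno, Lin, Pinkus and Schocken \cite{LLPS,Pinkus}. The Stone--Weierstrass theorem is a standard tool for networks with finite-dimensional \cite{HSW} and functional \cite{CST} inputs. We prove everything that we need from these sources.

Section~2 recalls the setting. Section~3 defines IMNO and states the theorem, and Section~4 concludes. Appendix~A contains the proof, and Appendix~B adapts one step of it to activations with corners.

\section{Background}
\subsection{Problem Setting}
Let $\T^d=(\R/2\pi\mathbb Z)^d$, with coordinate $x\in[0,2\pi)^d$, and let $H=H^s(\T^d;\R^c)$ with $s\ge0$. The PDE generates a semigroup $S(t)$ on $H$. For a fixed $\Delta t>0$, the operator to be approximated is $\G=S(\Delta t)$.

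We write $\hat v(k)=(2\pi)^{-d}\int v(x)e^{-ik\cdot x}\,dx$, and $P_N$ for the projection onto the modes $|k|_\infty\le N$. It factors as $P_N=\mathcal S_N\mathcal F_N$, where $\mathcal F_N$ lists the real and imaginary parts of the retained coefficients and $\mathcal S_N$ sums the corresponding real trigonometric polynomial. A multilayer perceptron (MLP) alternates affine maps with a componentwise activation $\sigma$. An affine map is an MLP without hidden layers.

\subsection{Inertial Manifolds and the Asymptotic Phase}
An \emph{inertial manifold} is a finite-dimensional, positively invariant Lipschitz manifold $\M\subset H$ that attracts every trajectory at an exponential rate $\mu>0$. It is \emph{flow-normally hyperbolic} if, for some $C$ and some $\gamma<\mu$,
\begin{equation}\label{eq:back}
\|p-q\|_H\le Ce^{\gamma t}\|S(t)p-S(t)q\|_H,\qquad p,q\in\M,\quad t\ge0.
\end{equation}
The \emph{asymptotic phase} of $u\in H$ is the point $\Pi u\in\M$ for which
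\begin{equation}\label{eq:track}
\|S(t)u-S(t)\Pi u\|_H=O(e^{-\mu t})\qquad\text{as } t\to\infty;
\end{equation}
see \cite{Robinson}. It is unique, since by \eqref{eq:back} two such points are at distance $O(e^{(\gamma-\mu)t})$ as $t\to\infty$. The manifold component of $u$ is $\Pi u$, and its residual is $u-\Pi u$.

\section{Inertial Manifold Neural Operators (IMNO)}
\subsection{Architecture}
We use the model class of \cite[Appendix~A.1]{XR}. A model with latent dimension $d_h$ has four components.
\begin{itemize}
\item \textbf{Encoder.} $E_\theta=\varphi\circ\mathcal F_{k_E}:H\to\R^{d_h}$, where $\varphi$ is an MLP.
\item \textbf{Latent vector field.} An MLP $f_\theta:\R^{d_h}\to\R^{d_h}$.
\item \textbf{Decoder.} $D_\theta=\mathcal S_{k_D}\circ\psi:\R^{d_h}\to H$, where $\psi$ is an MLP.
\item \textbf{Residual operator.} $\Res_\theta(\cdot,h)=\mathcal Q\circ\mathcal L_L^{(h)}\circ\cdots\circ\mathcal L_1^{(h)}\circ\mathcal P$. The lifting $\mathcal P$ applies an MLP to $(v(x),x)$, the projection $\mathcal Q$ is a pointwise MLP, and
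\[
\mathcal L_\ell^{(h)}(w)(x)=\sigma\Bigl(W_\ell w(x)+\beta_\ell(h)+\sum_{|k|_\infty\le N}R_\ell(k)\hat w(k)e^{ik\cdot x}\Bigr).
\]
Here $W_\ell$ is a real matrix, $\beta_\ell$ is affine, and the matrices $R_\ell(k)$ satisfy $R_\ell(-k)=\overline{R_\ell(k)}$.
\end{itemize}
All widths, depths and truncation levels may be chosen freely. On input $u$, the model computes
\begin{equation}\label{eq:model}
\begin{aligned}
h&=E_\theta(u), & h^+&=h+\Delta t\,f_\theta(h),\\
u^M_{\mathrm{next}}&=D_\theta(h^+),\qquad & u^R_{\mathrm{next}}&=\Res_\theta\bigl(u-D_\theta(h),h^+\bigr),
\end{aligned}
\end{equation}
and returns $\G_\theta(u)=u^M_{\mathrm{next}}+u^R_{\mathrm{next}}$.

\subsection{Activation Functions}\label{sec:act}
In \cite{XR}, the activation is chosen so that MLPs are universal. Accordingly, we take $\sigma$ continuous and not a polynomial. For the model class to consist of continuous operators on $H$, it is necessary that
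\begin{equation}\label{eq:act}
\text{the layer } v\mapsto\sigma(P_Nv)\text{ is continuous from $H$ to $H$ for every $N$,}
\end{equation}
and this is all that Appendix~A uses. Condition \eqref{eq:act} is automatic when $s=0$. By the chain rule it holds whenever $\sigma\in C^{\lceil s\rceil}$. In particular, it holds for every $s$ when $\sigma$ is GELU, the activation named in \cite{XR}.

Activations with corners, such as ReLU and SELU, violate \eqref{eq:act} for large $s$. To include them, we allow the following alternative to \eqref{eq:act}, where $r=\max\{1,\lceil s\rceil\}$:
\begin{equation}\label{eq:corner}
\sigma\text{ is Lipschitz, and is $C^r$ near some point $b$ with $\sigma'(b)\ne0$.}
\end{equation}
No condition linking $\sigma$ to $s$ is written out in \cite{XR}, although the FNO theorem quoted there has its own regularity hypothesis. Remark~\ref{rem:cantor} shows that some condition has to be understood.

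\subsection{Universal Approximation}
\begin{theorem}[Universal approximation of IMNO; {\cite[Theorem~1]{XR}}]\label{thm}
Let $H=H^s(\T^d;\R^c)$ with $s\ge0$, and let $\sigma$ be as in Section~\ref{sec:act}. Suppose that $\G=S(\Delta t)$ is continuous on $H$ and that
\begin{enumerate}
\item the semigroup has a flow-normally hyperbolic inertial manifold $\M$;
\item its asymptotic phase map $\Pi:H\to\M$ is continuous.
\end{enumerate}
For every compact $K\subset H$ and every $\varepsilon>0$, there is a continuous IMNO model $\G_\theta:H\to H$ with
\begin{equation}\label{eq:main}
\sup_{u\in K}\Bigl(\|D_\theta(h)-\Pi u\|_H+\|u^M_{\mathrm{next}}-\Pi\G u\|_H+\|u^R_{\mathrm{next}}-(\G u-\Pi\G u)\|_H\Bigr)<\varepsilon.
\end{equation}
Consequently $\sup_{u\in K}\|\G_\theta(u)-\G u\|_H<\varepsilon$. The latent dimension can be chosen independently of $\varepsilon$.
\end{theorem}

Appendix~A gives the proof. The statement in \cite{XR} has only the last two terms of \eqref{eq:main} and does not restrict $d_h$. The proof there also controls the first term and the latent dimension, so we retain both conclusions.

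\begin{remark}[Size of the model]
Under \eqref{eq:act}, each of our four components has one hidden layer, and $\mathcal P$ and $\mathcal Q$ are affine. Any $d_h$ will do for which the compact set $\Pi(K)\cup\G\Pi(K)\subset\M$ embeds in $\R^{d_h}$. Let $m=\dim\M$. If $\M$ is a graph over $m$ modes, then $d_h=m$ works. In general every $d_h\ge2m+1$ works, as in \cite{XR}, because a compact metric space of covering dimension at most $m$ embeds in $\R^{2m+1}$ (Menger--N\"obeling \cite{HW}). That theorem is needed only for this numerical bound.
\end{remark}

\begin{remark}[Some regularity of $\sigma$ is necessary]\label{rem:cantor}
Let $d=c=1$ and $s=2$, and let $\sigma$ be the Cantor function, extended by constants. It is continuous and not a polynomial. On any interval, a continuous function $w$ is either constant or takes a value outside the Cantor set. Hence $\sigma(w)$ is locally constant on a dense open set. The same then holds for every output of a residual operator, so an output lying in $H\subset C^1$ is constant. Now consider $u_t=u_{xx}-u$, where $\M$ consists of the constants, $\Pi$ is the mean, $\gamma=1$ and $\mu=2$. The next residual of $\sin x$ is $e^{-2\Delta t}\sin x$, which is not a limit of constants. So the conclusion of the theorem is false for this $\sigma$.
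\end{remark}

\section{Conclusion}
In this paper, we reduced the universality of IMNO to the Stone--Weierstrass theorem. The inertial manifold serves only to write the one-step map exactly in the form \eqref{eq:model}, with continuous components defined on compact sets. The rest is a density statement for networks with one hidden layer. Like the original proof, ours is qualitative and concerns a single time step. It does not address network size or the accuracy of long rollouts.

\newpage
\section*{Appendix}
\subsection*{A. Proof of the Universal Approximation Theorem}
In this appendix $\sigma$ satisfies \eqref{eq:act}. We record three elementary properties, prove two lemmas, and then deduce Theorem~\ref{thm}.

\subsubsection*{A.1 Basic properties}
Versions of the following facts also appear in \cite{XR}.
\begin{enumerate}
\item[(P1)] \emph{$\G$ is injective on $\M$, and $\Pi\G=\G\Pi$.} Injectivity follows from \eqref{eq:back} with $t=\Delta t$. Replacing $t$ by $t+\Delta t$ in \eqref{eq:track} shows that $\G\Pi u\in\M$ is the asymptotic phase of $\G u$.

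\item[(P2)] \emph{Every compact subset of $\M$ has a continuous injection into a Euclidean space.} Cover it by finitely many charts $\chi_j$, take a subordinate partition of unity $\rho_j$, and use the map $(\rho_j,\rho_j\chi_j)_j$.

\item[(P3)] \emph{Let $a:K\to X$ and $\Phi:X\to Y$ be continuous, where $X,Y$ are normed spaces. If $a_n\to a$ uniformly on the compact set $K$, then $\Phi\circ a_n\to\Phi\circ a$ uniformly.} Otherwise $\|\Phi(a_n(u_n))-\Phi(a(u_n))\|$ stays away from zero along a subsequence with $u_n\to u$ in $K$. This is impossible, since both arguments of $\Phi$ tend to $a(u)$.
\end{enumerate}

\subsubsection*{A.2 Preliminary lemmas}
The first lemma says that one layer can multiply its pre-activations. Let $\mathcal T_N$ be the finite-dimensional space of real trigonometric polynomials with modes $|k|_\infty\le N$.

\begin{lemma}[Products from one layer]\label{lem:prod}
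Let $Z$ be a compact metric space, and let $\A\subset C(Z;\mathcal T_N)$ be a linear space containing the constant $1$. Then the closed linear span $V$ of $\{\sigma(g):g\in\A\}$ in $C(Z;H^s(\T^d))$ contains the algebra generated by $\A$.
\end{lemma}

\begin{proof}
Let $\rho\in C_c^\infty(\R)$ and $\tau=\sigma*\rho$. By \eqref{eq:act}, composition with $\sigma$ is uniformly continuous from bounded subsets of $\mathcal T_N$ into $H^s$. So for $g\in\A$, the map $y\mapsto\sigma(g-y)$ is a continuous curve in $V$, and
\[
\tau(g)=\int\sigma(g-y)\rho(y)\,dy\in V.
\]
Let $g_1,\dots,g_n\in\A$. These functions and all their $x$-derivatives are continuous on the compact set $Z\times\T^d$, and $\tau$ is smooth. Hence $t\mapsto\tau(t_1g_1+\dots+t_ng_n)$ is smooth from $\R^n$ into $C(Z;C^{\lceil s\rceil})$, and therefore into $C(Z;H^s)$. Its values lie in the closed subspace $V$, so
\[
\partial_{t_1}\cdots\partial_{t_n}\,\tau(t_1g_1+\dots+t_ng_n)\big|_{t=0}=\tau^{(n)}(0)\,g_1\cdots g_n\in V.
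\]
Since $\sigma$ is not a polynomial, its $n$th distributional derivative is nonzero. We can therefore choose $\rho$ with $\tau^{(n)}(0)\neq0$.
\end{proof}

The second lemma treats all four components together.

\begin{lemma}[Density of the components]\label{lem:dense}
Let $(X,Y)$ be one of the pairs
\[
(H,\R^{d_h}),\qquad(\R^{d_h},\R^{d_h}),\qquad(\R^{d_h},H),\qquad(H\times\R^{d_h},H),
\]
and let $Z\subset X$ be compact. Every continuous $T:Z\to Y$ is a uniform limit on $Z$ of encoders, latent vector fields, decoders, or residual operators, respectively, each continuous from all of $X$ to $Y$.
\end{lemma}

\begin{proof}
As coordinates on $X$, use the entries of $h\in\R^{d_h}$ and the real and imaginary parts of the Fourier coefficients of $v\in H$, whichever are present. They separate points. By the Stone--Weierstrass theorem, polynomials in finitely many coordinates are dense in $C(Z;\R)$. If $Y=H$, then $\|T-P_MT\|_H$ decreases to zero as $M\to\infty$, uniformly on $Z$ by Dini's theorem. It therefore suffices to treat
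\[
T=p\quad\text{if }Y=\R^{d_h},\qquad\qquad T=\mathcal S_M\,p\quad\text{if }Y=H,
\]
where $p$ is a vector of polynomials in $(\mathcal F_Nv,h)$ for some $N\ge1$.

For the first three pairs, apply Lemma~\ref{lem:prod} to the affine functions of these coordinates, regarded as constant in $x$. It shows that $p$ is a uniform limit of MLPs, as required.

For the residual operator, take $L=1$, $W_1=0$ and the affine lifting $w(x)=(v(x),x,0,\dots,0)$. The multipliers $R_1(\pm k)$ can place the real or imaginary part of $\hat w_a(k)e^{ik\cdot x}$, for any channel $w_a$, in any pre-activation. The Fourier coefficient of the channel $x_j$ at the $j$th unit vector is
\[
\frac1{2\pi}\int_0^{2\pi}ye^{-iy}\,dy=i\ne0.
\]
Using $\beta_1$ as well, we can thus make each pre-activation an arbitrary element of the real span $\A$ of
\[
1,\qquad h_l,\qquad\cos x_j,\quad\sin x_j,\qquad
\operatorname{Re}\bigl(\hat v_a(k)e^{ik\cdot x}\bigr),\quad\operatorname{Im}\bigl(\hat v_a(k)e^{ik\cdot x}\bigr),
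\]
where $l\le d_h$, $j\le d$, $a\le c$ and $|k|_\infty\le N$. With enough channels and a linear $\mathcal Q$, every finite sum
\begin{equation}\label{eq:shallow}
\sum_\nu q_\nu\,\sigma(g_\nu),\qquad q_\nu\in\R^c,\quad g_\nu\in\A,
\end{equation}
is a residual operator. It is continuous from $H\times\R^{d_h}$ to $H$ by \eqref{eq:act}.

The algebra generated by $\A$ contains the entries of $h$ and every real trigonometric polynomial in $x$. It also contains the entries of $\mathcal F_Nv$, because
\[
\hat v_a(k)=\bigl(\hat v_a(k)e^{ik\cdot x}\bigr)\,e^{-ik\cdot x}.
\]
So it contains each of the $c$ components of $\mathcal S_M\,p$. By Lemma~\ref{lem:prod}, $\mathcal S_M\,p$ is a uniform limit on $Z$ of sums \eqref{eq:shallow}.
\end{proof}

\subsubsection*{A.3 Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm}]
For any four maps $E,f,D,\Res$ with which \eqref{eq:model} can be evaluated on $K$, let $\err(E,f,D,\Res)$ denote the left side of \eqref{eq:main}.

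\medskip\noindent\textbf{Step 1: An exact model.}
The set $\M_1=\Pi(K)\cup\G\Pi(K)\subset\M$ is compact. By (P2), fix a continuous injection $\iota:\M_1\to\R^{d_h}$; this choice does not involve $\varepsilon$. Recall that a continuous injection of a compact set has a continuous inverse on its image. Define
\[
E=\iota\circ\Pi\ \text{ on }K,\qquad
D=\iota^{-1}\ \text{ on }\iota(\M_1),\qquad
f=\frac{\iota\circ\G\circ D-\mathrm{id}}{\Delta t}\ \text{ on }E(K).
\]
With these maps, \eqref{eq:model} and (P1) give $D(h)=\Pi u$, $h^+=\iota(\G\Pi u)$ and $D(h^+)=\Pi\G u$. The input of the residual operator is $J(u)=(u-\Pi u,h^+)$. Since $\iota$ and $\G|_\M$ are injective, $h^+$ determines $\Pi u$, and so $J(u)$ determines $u$. We may therefore define
\[
\Res=(\G-\Pi\G)\circ J^{-1}\ \text{ on }J(K).
\]
All four maps are continuous on compact domains, and $\err(E,f,D,\Res)=0$.

\medskip\noindent\textbf{Step 2: Replacement from the output to the input.}
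We replace the four maps by networks in the order $\Res,D,f,E$, keeping $\err<\varepsilon$ throughout. Let $T$ be the next map to be replaced. Lemma~\ref{lem:dense} gives globally continuous networks $T_n$ of the right class that converge to $T$ uniformly on its compact domain.

In \eqref{eq:model}, the arguments of $T$ are computed only from maps that have not yet been replaced. They are thus the same as in Step~1, and they lie in the domain of $T$. (For $T=D$, this applies to both $h$ and $h^+$.) Hence the outputs of $T_n$ converge to those of $T$, uniformly in $u\in K$. These outputs then pass only through linear combinations, norms, and the networks already chosen, all of which are continuous everywhere. By (P3), the error with $T_n$ in place of $T$ converges to the current error. It is therefore less than $\varepsilon$ for some $n$, and we replace $T$ by this $T_n$.

After four replacements we have a continuous IMNO model satisfying \eqref{eq:main}. The bound on $\G_\theta-\G$ follows by adding the two components.
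\end{proof}

\subsection*{B. Activations with Corners}
Suppose that $\sigma$ satisfies \eqref{eq:corner} instead of \eqref{eq:act}. Only the residual case of Lemma~\ref{lem:dense} needs a new proof. The other three cases apply Lemma~\ref{lem:prod} to functions constant in $x$, for which one may take $s=0$. We add a second layer that passes from $L^2$ to $H^s$ by Fourier truncation, following an idea of \cite{KLM}. We also use differences of the activation, a standard device (see, e.g., \cite[Appendix~D]{Shi}).

Choose $\delta$ such that $\tilde\sigma(y)=\sigma(y+\delta)-\sigma(y)$ is not constant. This is possible, since otherwise $\sigma-\sigma(0)$ would be continuous and additive, hence linear. As $\sigma$ is Lipschitz, $\tilde\sigma$ is bounded, and so it is not a polynomial.

Let $T:Z\to H$ be continuous, let $\eta>0$, and choose $M$ with $\sup_Z\|T-P_MT\|_H<\eta$. On the compact set $Z$, the topologies of $H\times\R^{d_h}$ and $L^2\times\R^{d_h}$ agree. The proof of Lemma~\ref{lem:dense}, with $s=0$ and activation $\tilde\sigma$, thus approximates $T$ in $L^2$ by sums $\sum_\nu q_\nu\tilde\sigma(g_\nu)$. Since $P_M:L^2\to H$ is bounded, we can choose such a sum so that
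\[
w=P_M\sum_\nu q_\nu\bigl(\sigma(g_\nu+\delta)-\sigma(g_\nu)\bigr)
\qquad\text{satisfies}\qquad\sup_Z\|T-w\|_H<2\eta.
\]
For any $t>0$, the function $b+tw$ is a possible pre-activation of a second Fourier layer. With an affine $\mathcal Q$, we obtain the residual operator $\lambda_t(w)$, where
\[
\lambda_t(y)=\frac{\sigma(b+ty)-\sigma(b)}{t\,\sigma'(b)}.
\]
Since $\lambda_t(0)=0$ and $\lambda_t'(y)=\sigma'(b+ty)/\sigma'(b)$, we have $\lambda_t\to\mathrm{id}$ in $C^r$ on each bounded interval as $t\to0$. The map $w$ is continuous on $H\times\R^{d_h}$. Because $\tilde\sigma$ is bounded, its whole range lies in a bounded subset of the finite-dimensional space $P_MH$. By the chain rule, for small $t$ the operator $\lambda_t(w)$ is continuous from all of $H\times\R^{d_h}$ into $C^r(\T^d;\R^c)\subset H$, and it is within $\eta$ of $w$ in $H$. It is then within $3\eta$ of $T$ on $Z$. This proves Lemma~\ref{lem:dense} under \eqref{eq:corner}, and Section~A.3 applies unchanged. \qed

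\end{document}
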